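# Multilayer quantum transformers: Optimal query complexity and the role of the input norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of quantum inference for one transformer layer is governed by the factor $\alpha$ with which the input sequence is block-encoded. We determine how this factor enters for several layers. We consider single-head transformers of fixed depth $k$ on $N$ unit-norm tokens of dimension $d$, with bounded weights, non-degenerate layer normalization, polylogarithmic attention logits and small constant error. If individual tokens can also be prepared, $\widetilde O(\alpha^{2^k-1})$ queries suffice, with only polylogarithmic dependence on $N$ and $d$. For sufficiently large $N$ and $d$, $\Omega(\alpha^{2^k-1})$ queries are necessary. With the block encoding alone, the exponent lies between $2^k-1$ and $2^k$. For $\alpha=\sqrt N$, $\log N\lesssim d\le N$ and $k\ge3$, the complexity with the block encoding alone is $\widetilde\Theta(N\sqrt d)$, compared with $\widetilde O(N^{3/2}d)$ for the quantum transformer of Guo et al. The lower bounds are unconditional. They require logits of at least (poly)logarithmic size, which is larger than in that work.

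## I. Introduction

Transformers process a sequence by alternating self-attention with operations on single tokens [1]. Their depth matters: each attention layer can compose the relations found by the layers before it, so that $k$ layers can follow a chain of about $2^k$ references [2]. Any proposal for faster inference therefore has to account for several layers.

Guo et al. [3] implemented transformer inference with block encodings [4]. Their single-layer algorithm has cost linear in the encoding factor $\alpha$ of the input sequence, and their experiments support $\alpha=O(\sqrt N)$. For $k$ layers they read out every token after every layer, at cost $\widetilde O(kN^{3/2}d)$. This method remains linear in $N$ even when $\alpha$ is small. They ask whether a more efficient multilayer method exists, and they leave the regime of polylogarithmic norm for future work.

Several related results are known. Rossi and Sarkar [5] improved the element-wise subroutine of [3] and proved lower bounds for it. Quantum search evaluates an attention layer with $N^{3/2}$ scaling under various assumptions [6, 7]. For residual networks without attention, Rattew et al. [8] obtained a coherent algorithm of cost $\mathrm{polylog}(N/\epsilon)^k$. At the logit scale of [3], a classical sampling algorithm for one layer has been announced [9]. Classical lower bounds for multilayer transformers appear in [10]. We know of no earlier quantum query lower bound for multilayer attention.

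In this work, we answer the multilayer question in the query model. At any fixed depth, the polynomial dependence on $N$ and $d$ can be replaced by a power of $\alpha$. The exponent roughly doubles with each layer, and we prove that it must. For $\alpha=\sqrt N$ we give a second algorithm and a matching lower bound.

## II. Results

The input is a matrix $S\in\mathbb R^{N\times d}$ whose rows are unit vectors. Each layer applies single-head attention and a GELU feed-forward network. Both are followed by a residual connection and by layer normalization to unit length. As in [3], the weights have encoding factor $O(1)$, and layer normalization never divides by less than a constant. The task is to prepare the state of one output token. All results hold with and without the causal mask.

Attention logits have the form $\beta\langle W_qx_j,W_kx_l\rangle$. The notation $\widetilde O$ hides a polynomial in $1+\beta$, $1/\epsilon$ and $\log(Nd)$, whose degree depends on $k$.

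We distinguish two input models. *Block access* provides a block encoding of $S$ with factor $\alpha$. *Row access* provides, in addition, the map $|j\rangle|0\rangle\mapsto|j\rangle|S_j\rangle$. This map is available when the block encoding comes from a quantum data structure, or from sparse access with few entries per row.

### A. Dependence on the matrix norm

**Theorem 1 (Norm exponent, informal).** *Fix $k$. With row access, a $k$-layer transformer can be evaluated with $\widetilde O(\alpha^{2^k-1})$ queries. With block access, $\widetilde O(\alpha^{2^k})$ queries suffice. In both models $\Omega(\alpha^{2^k-1})$ queries are necessary at small constant error, provided $N$ and $d$ are large enough and $\beta\ge C8^k\log N$.*

With row access, one, two and three layers thus cost $\alpha$, $\alpha^3$ and $\alpha^7$. If $\alpha$, $\beta$ and $1/\epsilon$ are polylogarithmic, so is the cost at every fixed depth. Since unit rows force $\alpha^2\ge N/d$, this regime needs $d$ to be nearly as large as $N$.

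The lower bound also applies when $k$ grows. Already for $\alpha=2$ it gives $\Omega(2^{2^{k-1}-k})$ queries, on instances where $\beta$, $1/\epsilon$ and $\log(Nd)$ are all $2^{O(k)}$. Consequently, a bound with a polylogarithmic factor per layer, as in [8], cannot hold for attention.

### B. Sequences with encoding factor $\sqrt N$

**Theorem 2 (Multilayer complexity at $\alpha=\sqrt N$, informal).** *Fix $k\ge3$, and let $\alpha=\sqrt N$ and $C\log N\le d\le N$. With block access, $\widetilde O(N\sqrt d)$ queries suffice. For $\beta\ge C\log^{5/2}N$ and small constant error, $\Omega(N\sqrt{d/\log N})$ queries are necessary.*

For polylogarithmic logits, the query bound $N^{3/2}d$ can therefore be improved by a factor $\sqrt{Nd}$ and no further, up to logarithms. At $d=N$ the exponent $3/2$ is necessary, even for a single output token.

### C. Logit scale and runtime

Ref. [3] divides the logits by the encoding factor of $QK^\top$, so they are at most $1/\alpha^2$ and attention is nearly uniform for large $\alpha$. Our upper bounds cover this choice. In fact they improve to $\widetilde O(\alpha)$ block queries for every fixed $k$ (Remark 1), so our lower bounds cannot hold at that scale. The standard scale of [1] corresponds to $\beta=\sqrt d$, and the lower bounds apply to it once $\sqrt d$ exceeds the stated thresholds.

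The theorems count queries. The algorithm of Theorem 1 has a variant whose gate count is polynomial in its query bound (Remark 2). The algorithm of Theorem 2 uses classical processing quadratic in $N$, and we claim no runtime improvement for it.

## III. Discussion

The input norm controls the cost of multilayer inference because it limits how many tokens can share a direction. Attention lets this number be squared in every layer. Feed-forward networks and layer normalization do not change the exponent.

Several cases remain open:

- the factor $\alpha$ between our two bounds for block access;
- sequences too short for the lower bound of Theorem 1;
- two layers in the setting of Theorem 2;
- upper bounds for many heads, or for tokens normalized to length $\sqrt d$.

## IV. Methods

### A. Proof sketch of Theorem 1

We store a token as a short classical list of input rows, basis vectors and weight matrices. Two procedures are built together, layer by layer. The first evaluates a given token. The second proposes tokens that overlap a given direction.

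At the input, the block encoding proposes each such token with probability about $\alpha^{-2}$. A token can acquire a direction by attending to another token that has it. Tracing this step backwards takes two proposals, which squares the probability. Quantum search over the proposals then costs $\alpha,\alpha^2,\alpha^4,\dots$ in successive layers. We reduce softmax sampling to this search by the lazy Gumbel method of Mussmann, Levy and Ermon [11].

The lower bound uses pointer doubling, which transformers are known to perform [2]. After $t$ layers, about $\alpha^{2^{t+1}}$ tokens can point to a common address. Competition inside the softmax lets a token's inputs cancel its last jump, which realizes a NOR gate. These gates form a large read-once formula.

### B. Proof sketch of Theorem 2

The computation depends only on inner products among $O(N+d)$ vectors. We learn random projections of these vectors by quantum gradient estimation [12, 13]. For the lower bound, we hide an instance of the surjectivity problem [14] in about $d/\log N$ orthogonal subspaces, so that the block encoding depends on it only weakly. One layer decodes the instance, and two more solve it.

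---

# Supplementary Material

## S1. Preliminary

### A. Notation

We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Vectors are columns, and $S_j$ is the $j$-th row of $S$ written as a column. The letter $C$ denotes a sufficiently large absolute constant.

Let $\Phi$ be the standard normal distribution function. The function $\mathrm{GELU}(z)=z\Phi(z)$ is $2$-Lipschitz. Since $\Phi'\le1/2$,
$$
\mathrm{GELU}(z)=z/2+\varphi(z),\qquad |\varphi(z)|\le z^2/2,\qquad|\varphi'(z)|\le|z|. \tag{1}
$$

### B. The transformer

Let $\Pi=I-\mathbf 1\mathbf 1^\top/d$ and $\mathrm{LN}(v)=\Pi v/\|\Pi v\|$. Let $J_j=[N]$ for unmasked attention and $J_j=[j]$ for masked attention. Starting from $x_j^0=S_j$, layer $t+1$ computes
$$
s_{jl}=\beta\langle x_j^{t},Bx_l^{t}\rangle,\qquad Z_j=\sum_{l\in J_j}e^{s_{jl}},\qquad p_{jl}=e^{s_{jl}}/Z_j,
$$
$$
y_j=\mathrm{LN}\Big(x_j^{t}+W_v\sum_{l\in J_j}p_{jl}x_l^{t}\Big),\qquad x_j^{t+1}=\mathrm{LN}\big(y_j+M_2\,\mathrm{GELU}(M_1y_j)\big).
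$$
Here $B=W_q^\top W_k$, the hidden width is $O(d)$, and each layer has its own weights.

### C. Quantum procedures

A unitary *encodes $A$ with factor $\alpha$* if its top-left block is $A/\alpha$. Vectors are treated as one-column matrices. A query is one use of a given unitary or its inverse, possibly controlled. We use the following known results.

**(F1)** [4] Under products, encoding factors multiply. A linear combination $\sum_ic_iA_i$ can be encoded with factor $\sum_i|c_i|\alpha_i$.

**(F2)** [4] Suppose $A$ has entries in $[-1,1]$, supported on a known pattern with at most $s_r$ positions per row and $s_c$ per column. Then two entry queries give an encoding with any factor $\alpha\ge\sqrt{s_rs_c}$. It is exact if arbitrary rotations are allowed.

**(F3)** [4] If a Hermitian $A$ is encoded with factor $\alpha$, then $e^{iA}$ can be implemented to error $\delta$ with $O(\alpha+\log(1/\delta))$ queries.

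**(F4)** (Maximum finding [15, Appendix C].) Suppose a unitary produces a random pair consisting of a label and a number. Given $p$, one can use $O(p^{-1/2}\log(1/\eta))$ queries to return one of its possible outputs, with the following guarantee. For every $x$ with $\Pr[\text{number}\ge x]\ge p$, the returned number is at least $x$ with probability at least $1-\eta$.

**(F5)** [16] Every read-once AND/OR/NOT formula on $n$ bits has bounded-error quantum query complexity $\Omega(\sqrt n)$.

## S2. Problem formulation

**Definition 1 (Input assumption).** The rows of $S$ are unit vectors, and $U_S$ encodes $S$ with factor $\alpha\in[1,\sqrt N]$. Every weight matrix is encoded with factor $w$. Every vector $v$ to which LN is applied, at any token and layer, satisfies $\|\Pi v\|\ge\varsigma$. Here $w$ and $\varsigma$ are positive constants. These oracles form *block access*. *Row access* adds an oracle $|j\rangle|0\rangle\mapsto|j\rangle|S_j\rangle$.

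**Problem 1 (Multilayer inference).** Given $j\in[N]$, output a state within trace distance $\epsilon$ of $|x_j^k\rangle$.

Applied to $|j\rangle$, the unitary $U_S^\dagger$ produces $|S_j\rangle$ with amplitude exactly $1/\alpha$. Exact amplitude amplification [17] therefore simulates a row query with $O(\alpha)$ block queries.

Our upper bounds count queries to all oracles, and their constants may depend on $k,w,\varsigma$. In proving them we assume $\beta\ge1$, since a smaller $\beta$ can be absorbed into $W_q$. For subroutines, $\widetilde O$ and $\widetilde\Omega$ also hide polynomials in $1/\eta$, $1/\gamma$ and $\log(1/\delta)$. In our lower bounds the weights are known to the algorithm, and $w=\varsigma=1$.

## S3. Main results

### A. Classical descriptions of tokens

Pad all vectors and weight matrices to a common dimension $O(d)$.

**Definition 2 (Description).** A *word* is a product of at most $Ck$ matrices, each of which is $\Pi$, a weight matrix or the transpose of one. An *atom* is a vector $WS_j$ or $We_i$, where $W$ is a word. A *description* of $u$ is a classical list expressing $u$ as a real linear combination of atoms, with absolute coefficients summing to $O(1)$.

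Described vectors have norm $O(1)$. Each operation below lengthens words by $O(1)$ letters per layer, so the length bound is respected.

**Lemma 1.** *Given row access and descriptions of $u$ and $v$, each of the following takes $\widetilde O(1)$ queries:*

1. *estimating $\langle u,v\rangle$ within $\eta$, with failure probability $\delta$;*
2. *drawing an index that equals each $i$ with probability $\Omega(u_i^2)$;*
3. *drawing an index that equals each $j$ with probability $\Omega(\langle u,S_j\rangle^2/\alpha^2)$.*

*Proof.* By (F1), a description gives an encoding of its vector with factor $O(1)$. Selecting the atom in superposition takes one row query and $O(1)$ weight queries. Repeated Hadamard tests give the first item. Measuring the encoded vector gives the second. For the third, apply $U_S$ before measuring. If the ancillas are not found in the zero state, output an arbitrary index. ∎

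**Lemma 2 (Layer normalization and feed-forward network).** *Let $\tilde v$ be described, with $\|\tilde v-v\|=O(\eta)$ and $\eta$ small. Put $z=M_1\tilde v$. Suppose we can estimate inner products of described vectors within $\eta$, and can list a superset of $\{i:|z_i|\ge3\eta\}$. Then we can describe a vector within $O(\eta)$ of $v+M_2\mathrm{GELU}(M_1v)$. If $\|\Pi v\|\ge\varsigma$, the same holds for $\mathrm{LN}(v)$. With row access, $\widetilde O(1)$ queries suffice for failure probability $\delta$.*

*Proof.* For LN, divide $\Pi\tilde v$ by an estimate of its norm. That norm is at least $\varsigma/2$.

For the feed-forward network, estimate $z_i=\langle e_i,M_1\tilde v\rangle$ by $\hat z_i$ for each listed $i$. Let $K$ contain those with $|\hat z_i|\ge2\eta$, and output
$$
\tilde v+\tfrac12M_2M_1\tilde v+\sum_{i\in K}\varphi(\hat z_i)M_2e_i .
$$
For $i\in K$ we have $|\hat z_i|\le2|z_i|$, so (1) gives $|\varphi(\hat z_i)-\varphi(z_i)|\le2\eta|z_i|$. For $i\notin K$ we have $|z_i|\le3\eta$, so $|\varphi(z_i)|\le2\eta|z_i|$. The hidden vector therefore has error at most $2\eta\|z\|=O(\eta)$. The new coefficients have absolute sum at most $2\|z\|^2=O(1)$. Passing from $\tilde v$ to $v$ adds $O(\eta)$, because GELU is Lipschitz.

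With row access, $O(\eta^{-2}\log(1/\eta\delta))$ draws from Lemma 1 produce the list. ∎

### B. Quantum multilayer transformer

Define
$$
a_t=\min\{\alpha^{2^{t+1}},N\},\qquad T_t=\prod_{r=0}^{t-1}\sqrt{a_r}\ \le\ \alpha^{2^t-1}.
$$

**Theorem 3.** *For fixed $k$, Problem 1 can be solved with $\widetilde O(T_k)$ queries under row access, and with $\widetilde O(\alpha T_k)$ queries under block access.*

**Lemma 3.** *Under row access, for each $t\le k$ there are two procedures that use $\widetilde O(T_t)$ queries each.*

- *$\mathsf{Eval}_t(j,\eta,\delta)$ returns, with probability at least $1-\delta$, a description of a vector within $\eta$ of $x_j^t$.*
- *$\mathsf{Find}_t(u,\gamma)$ takes a described vector $u$. It returns each $j$ satisfying $|\langle u,x_j^t\rangle|\ge\gamma$ with probability $\widetilde\Omega(1/a_t)$.*

*Proof.* For $t=0$, the token is itself an atom, and $\mathsf{Find}_0$ is the third item of Lemma 1. Assume the lemma for $t$, and write $x_j=x_j^t$.

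The output probabilities of $\mathsf{Find}_t$ sum to at most one. Hence, for every described $u$,
$$
\#\{l:|\langle u,x_l\rangle|\ge\gamma\}=\widetilde O(a_t). \tag{2}
$$
By $\mathsf{Eval}_t$, some described vector lies within $1/(2\beta)$ of $B^\top x_j$. Applying (2) to it with $\gamma=1/(2\beta)$ gives a known number $H=\widetilde O(a_t)$ such that
$$
\#\{l:|s_{jl}|\ge1\}\le H\qquad\text{for every }j. \tag{3}
$$

*Step 1: finding tokens after attention.* We show how to return each $j$ satisfying $|\langle u,y_j\rangle|\ge\gamma$ with probability $\widetilde\Omega(a_t^{-2})$. Put $u'=W_v^\top\Pi u$. For such a $j$, the definition of LN gives
$$
\Big|\langle\Pi u,x_j\rangle+\sum_{l\in J_j}p_{jl}\langle u',x_l\rangle\Big|\ge\gamma\varsigma .
$$
If the first term has absolute value at least $\gamma\varsigma/2$, then $\mathsf{Find}_t(\Pi u,\gamma\varsigma/2)$ returns $j$ with probability $\widetilde\Omega(1/a_t)$.

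Otherwise let $L=\{l\in J_j:|\langle u',x_l\rangle|\ge\gamma\varsigma/4\}$. Then $\sum_{l\in L}p_{jl}=\Omega(\gamma)$, and $|L|=\widetilde O(a_t)$ by (2). There are two cases.

(a) Some $l\in L$ has $s_{jl}\ge1$. Run $\mathsf{Find}_t(u',\gamma\varsigma/4)$, and apply $\mathsf{Eval}_t$ to the index it returns, obtaining a vector $\tilde x$ with error at most $1/(2\beta w^2)$. Then run $\mathsf{Find}_t(B\tilde x,1/(2\beta))$. The first call returns $l$ with probability $\widetilde\Omega(1/a_t)$. In that event, if the evaluation succeeds, $\langle x_j,B\tilde x\rangle\ge1/(2\beta)$. The last call then returns $j$ with probability $\widetilde\Omega(1/a_t)$.

(b) Every $l\in L$ has $s_{jl}<1$. Then $e|L|/Z_j=\Omega(\gamma)$, so $Z_j=\widetilde O(a_t)$. By (3), $Z_j\ge(|J_j|-H)/e$. Hence $j\le|J_j|=\widetilde O(a_t)$. A uniform choice among the first $\widetilde O(a_t)$ positions returns $j$ with probability $\widetilde\Omega(1/a_t)$.

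None of these three procedures depends on $j$. We run one of them at random.

*Step 2: finding tokens after the feed-forward network.* Suppose $|\langle u,x_j^{t+1}\rangle|\ge\gamma$. Put $c=M_2^\top\Pi u$ and $z=M_1y_j$. By (1), at least one of the following holds:
$$
|\langle\Pi u+\tfrac12M_1^\top c,\ y_j\rangle|\ge\gamma\varsigma/2,\qquad\qquad \sum_i|c_i|z_i^2\ge\gamma\varsigma .
$$
In the first case Step 1 applies directly.

In the second case, for any $\tau$, the terms with $|c_i|\le\tau$ or $|z_i|\le\tau$ sum to at most $\tau(\|z\|^2+\|c\|\|z\|)=O(\tau)$. So for a suitable $\tau=\Omega(\gamma)$, some $i$ has both $|c_i|>\tau$ and $|z_i|>\tau$. Lemma 1, applied to $c$, draws this $i$ with probability $\Omega(\tau^2)$. Since $z_i=\langle M_1^\top e_i,y_j\rangle$, Step 1 then applies to the atom $M_1^\top e_i$.

The procedure $\mathsf{Find}_{t+1}$ chooses at random among these two options and a uniform index in $[N]$. It returns $j$ with probability $\widetilde\Omega(\max\{a_t^{-2},1/N\})=\widetilde\Omega(1/a_{t+1})$, and it uses $\widetilde O(T_t)$ queries.

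*Step 3: sampling from the softmax.* Fix $j$. Draw independent rate-one exponential variables $E_l$ for $l\in J_j$. Let $l^*$ maximize $\sigma_l=s_{jl}-\ln E_l$. By Lemma 4 below, $l^*$ has distribution $(p_{jl})_l$. Moreover, with probability at least $1-3\eta$, the following both hold:

- $\sigma_{l^*}$ exceeds every other $\sigma_l$ by more than $\eta$;
- either $|s_{jl^*}|\ge1$, or $E_{l^*}$ is among the $m=H+\lceil e^2/\eta\rceil$ smallest of the $E_l$.

Fix values $E_l$ with these properties, and consider the following trial. Evaluate token $j$ as $\tilde x_j$, with error at most $1/(2\beta w^2)$. With equal probability, take $l$ from $\mathsf{Find}_t(B^\top\tilde x_j,1/(2\beta))$, or uniformly from the $\min\{m,|J_j|\}$ indices with smallest $E_l$. If $l\notin J_j$, report the number $-\infty$. Otherwise use $\mathsf{Eval}_t$ and Lemma 1 to report $\sigma_l$ within $\eta/3$.

A trial costs $\widetilde O(T_t)$ queries and selects $l^*$ with probability $p=\widetilde\Omega(1/a_t)$. Every correct estimate for $l^*$ exceeds every correct estimate for another index. If estimates were always correct, (F4) applied to the purified trial would return $l^*$ with probability at least $1-\eta$, after $R=\widetilde O(\sqrt{a_t})$ trials.

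Now let estimates fail with probability at most $\delta'\le p/2$. The purified trial is within $O(\sqrt{\delta'})$, in operator norm, of a unitary whose estimates never fail and which selects $l^*$ with probability at least $p/2$. Taking also $\delta'\le(\eta/R)^2$ changes the final distribution by $O(\eta)$, at polylogarithmic cost.

We have thus sampled from $(p_{jl})_l$ within total variation distance $O(\eta)$, using $\widetilde O(\sqrt{a_t}\,T_t)=\widetilde O(T_{t+1})$ queries.

*Step 4: evaluating the token.* Draw $M=O(\eta^{-2}\log(1/\delta))$ independent samples $l_1,\dots,l_M$ by Step 3. The expectation of $\frac1M\sum_ix_{l_i}$ is within $O(\eta)$ of $\sum_lp_{jl}x_l$. The distance of this average from its expectation has mean at most $M^{-1/2}$, and changing one sample changes it by at most $2/M$. By McDiarmid's inequality, the distance is $O(\eta)$ with probability at least $1-\delta$.

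Describe $x_j,x_{l_1},\dots,x_{l_M}$ using $\mathsf{Eval}_t$, and form $\tilde x_j+\frac1M\sum_iW_v\tilde x_{l_i}$. Its absolute coefficients sum to $O(1)$. Three applications of Lemma 2 give a description within $O(\eta)$ of $x_j^{t+1}$. Rescaling $\eta$ and $\delta$ completes the induction. ∎

*Proof of Theorem 3.* Run $\mathsf{Eval}_k(j,\epsilon/10,\epsilon/10)$ and encode the resulting vector. Post-selection succeeds with constant probability, so $O(\log(1/\epsilon))$ attempts suffice. Under block access, replace each row query by $O(\alpha)$ block queries. ∎

**Remark 1.** If all logits are known to lie in $(-1,1)$, we can take $H=0$. Step 3 then needs only $\widetilde O(1)$ trials. The total cost is $\widetilde O(1)$ with row access and $\widetilde O(\alpha)$ with block access.

**Remark 2.** Replacing (F4) by $\widetilde O(a_t)$ measured trials raises the query count to $\widetilde O(T_k^2)$. The $E_l$ can then be drawn on demand: first the $m$ smallest values and their positions, and then any other value by memorylessness. All descriptions have $\widetilde O(1)$ terms. This variant uses a number of gates polynomial in $\alpha^{2^k}$, $\beta$, $1/\epsilon$, $\log(Nd)$ and the number of oracle qubits.

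### C. Lower bound in the matrix norm

Both lower bounds use the following construction.

**Definition 3 (Hard-attention design).** We give names to some of the orthonormal vectors $(e_{2i-1}-e_{2i})/\sqrt2$, which $\Pi$ fixes. The input tokens lie in their span. Each layer has $W_q=I$, $W_k=B$ and $M_1=M_2=0$, with $\|B\|,\|W_v\|\le1$. The range of $W_v$ is spanned by named vectors that occur neither in the input nor in the range of an earlier $W_v$.

The *ideal tokens* $\bar x_j$ are computed by replacing the softmax with the uniform average over a nonempty set of *winners* in $J_j$. The design has *margin* $\Delta\le1$ if two conditions hold at every token $j$ and every layer:

1. The score $\langle\bar x_j,B\bar x_l\rangle$ of each winner exceeds that of each non-winner in $J_j$ by at least $\Delta$.
2. The winners have equal values $W_v\bar x_l$, or the layer is the first and the winners have equal scores.

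Lemma 5 below shows that the true tokens are close to the ideal ones when $\beta$ is large.

**Theorem 4.** *Let $k\ge1$, $\alpha\ge2$, $a=\lfloor\alpha^2/2\rfloor$ and $n=a^{2^k-1}$. Suppose that*
$$
N\ge6n,\qquad d\ge12(k+2)n+2\lceil N/a\rceil,\qquad\beta\ge C8^k\log N,\qquad\epsilon\le2^{-k-3}.
$$
*Then Problem 1 requires $\Omega(2^{-k}\sqrt n)$ queries, even with row access. The implied constant is absolute. For fixed $k$, the bound is $\Omega(\alpha^{2^k-1})$.*

*Proof.* **The formula.** Gates of level $0$ are input bits. For $1\le t\le k$, a gate of level $t$ is the NOR of $a^{2^{t-1}}$ gates of level $t-1$, and different gates have disjoint inputs. There is one gate of level $k$. This is a read-once formula on $n$ bits.

**The tokens.** For each gate $g$ of level $t\ge1$, take a complete $a$-ary tree of height $2^{t-1}$ whose leaves are the inputs of $g$. Its other nodes are new, and we call them *helpers*. Denote its root by $\mathrm{top}(g)$. Also place a path of $2^k$ helpers above the gate of level $k$.

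Every gate and helper now belongs to exactly one tree, and a gate of level $t$ has depth $2^t$ in its tree. There are at most $6n$ nodes. Each node is a token. Padding tokens come first in the sequence, then helpers by increasing depth, then gates by increasing level.

For each node $v$, name vectors $I_v$ and $P_{0,v},\dots,P_{k,v}$. We regard $P_{r,v}$ as a pointer to $v$ from distance $2^r$. The input token of $v$ is
$$
\begin{cases}I_v&\text{if $v$ is a root, or an input bit equal to }0,\\ (I_v+P_{0,\mathrm{parent}(v)})/\sqrt2&\text{otherwise.}\end{cases}
$$
Padding tokens are further vectors of type $I$, each used at most $a$ times. The assumption on $d$ leaves room for all named vectors.

In the named basis, $S$ has a known pattern with at most two positions per row and $a$ per column. Each row depends on at most one input bit. By (F2) and $\sqrt{2a}\le\alpha$, both $U_S$ and the row oracle can be implemented with $O(1)$ bit queries.

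**The weights.** Put $\mu=2^{-k-1}$. In layer $t$, let
$$
B=\frac12\sum_{g\text{ of level }t}I_gP_{t-1,\mathrm{top}(g)}^\top+\frac\mu4\sum_vP_{t-1,v}I_v^\top+\frac{\mu^2}8\sum_vI_vI_v^\top ,
$$
where the last sum includes the padding vectors. Each sum is a partial isometry, so $\|B\|\le1$. Let $W_v$ map $P_{t-1,v}$ to $P_{t,v}$ whenever the tree of $v$ has height at least $2^t$, and let it vanish on the orthogonal complement of these vectors.

**The invariant.** We claim that after layer $t$, the ideal token of $v$ is a positive combination of $I_v$ and the following pointers. For each $r\le t$, it contains $P_{r,u}$, with $u$ the ancestor at distance $2^r$, exactly when

- $v$ has depth at least $2^r$, and
- $v$ is not a gate of level $r$ with value $0$.

We also claim that all nonzero coefficients are at least $2^{-(t+1)/2}$.

This holds for $t=0$. Assume it after layer $t-1$. A product of two nonzero coefficients lies in $[\mu,1]$. So in layer $t$, the only nonzero scores of a node $v$ are the following.

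| Target | Score |
|---|---|
| an input of $v$ with value $1$, if $v$ is a gate of level $t$ | at least $\mu/2$ |
| the helper $u$, if $v$ contains $P_{t-1,u}$ | in $[\mu^2/4,\ \mu/4]$ |
| $v$ itself | in $[\mu^3/8,\ \mu^2/8]$ |

The mask allows all of these targets. The winners are the targets in the first nonempty row, and the margin is $\Delta=\mu^3/8$. We check the three rows in turn.

In the first row, $v$ is a gate of level $t$ with value $0$. The pointers of its winners lie in a tree of height $2^{t-1}$, so their values vanish. Thus $v$ gains nothing, as claimed.

In the second row, $v$ is not a gate of level $t$ with value $0$. The helper $u$ contains a pointer $P_{t-1,u'}$ exactly when $v$ has depth at least $2^t$. In that case $v$ gains $P_{t,u'}$, and $u'$ is its ancestor at distance $2^t$.

In the third row, $v$ contains no pointer $P_{t-1,u}$. So its depth is at most $2^{t-1}$, and it gains nothing.

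A padding token attends to its copies and stays unchanged. Finally, LN divides by at most $\sqrt2$, which gives the bound on the coefficients. The invariant follows.

**The reduction.** Let $u$ be the root of the path. The last ideal token has overlap at least $\sqrt\mu$ with $P_{k,u}$ if the formula has value $1$, and overlap $0$ otherwise. Since $N\ge2^k$, the assumption on $\beta$ lets us apply Lemma 5, so the true token is within $\Delta/8$ of the ideal one.

Measure the output of an algorithm for Problem 1 along $P_{k,u}$. Since $\epsilon\le\mu/4$, this outcome has probability at least $0.6\mu$ in the first case and at most $0.3\mu$ in the second. Hence $O(1/\mu)$ runs evaluate the formula, and (F5) proves the theorem. ∎

### D. Multilayer transformer from random projections

**Theorem 5.** *For fixed $k$ and $d\le N$, Problem 1 can be solved with $\widetilde O(\alpha\sqrt{Nd})$ queries under block access.*

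*Proof.* There are $O(1)$ words, and hence $O(N+d)$ atoms. Draw $m=O(\eta^{-2}\log(N/\epsilon))$ independent uniform sign vectors $g_1,\dots,g_m$. By the Johnson–Lindenstrauss lemma for sign vectors [18] and polarization, with probability at least $1-\epsilon/10$,
$$
\Big|\frac1m\sum_{r=1}^m\langle g_r,u\rangle\langle g_r,v\rangle-\langle u,v\rangle\Big|\le\eta\qquad\text{for all atoms }u,v. \tag{4}
$$

Fix a word $W$ and an index $r$. The numbers $\langle g_r,WS_j\rangle$ are the $N$ coordinates of $SW^\top g_r$, which can be encoded with factor $O(\alpha\sqrt d)$. The numbers $\langle g_r,We_i\rangle$ are the $O(d)$ coordinates of $W^\top g_r$, which can be encoded with factor $O(\sqrt d)$. By Lemma 6 below, we learn all these numbers within $\eta$, for all $W$ and $r$, using $\widetilde O(\alpha\sqrt{Nd}+d)$ queries.

By (4), $\frac1m\sum_r\langle g_r,u\rangle^2=O(1)$ for every atom $u$. The Cauchy–Schwarz inequality then shows that our estimates determine all inner products of atoms within $O(\eta)$. The same holds for all described vectors, since their absolute coefficients sum to $O(1)$.

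We now run the transformer classically on descriptions, with no further queries. Suppose all tokens after layer $t$ are described within $\kappa_t$. Then all logits are known within $O(\beta(\kappa_t+\eta))$, and so is each attention distribution in $\ell_1$ distance. The attention average is a convex combination of descriptions, so it is again a description. Lemma 2 handles the rest of the layer, because all hidden coordinates are available as inner products.

Thus $\kappa_0=0$ and $\kappa_{t+1}=O(\beta(\kappa_t+\eta))$. A sufficiently small $\eta=\Theta(\epsilon/\beta^k)$ gives $\kappa_k\le\epsilon/10$ for all $N$ tokens at once. Preparing the requested token takes $\widetilde O(\alpha)$ more queries. ∎

### E. Lower bound for three layers

**Theorem 6.** *Let $k\ge3$, $\alpha=\sqrt N$, $C\log N\le d\le N$, $\beta\ge C\log^{5/2}N$ and $\epsilon\le1/20$. Then Problem 1 requires $\Omega(N\sqrt{d/\log N})$ queries under block access.*

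*Proof.* Put $s=\lfloor N/8\rfloor$, $b=\lceil\log_2(2s)\rceil$ and $r=\lfloor d/(32b)\rfloor$. The unknown is a function $f:[3s]\to[2s]$, whose values we write as $b$-bit strings. Split its domain into $r$ groups of size at most $q=\lceil3s/r\rceil\le N/r$, and let $c(l)$ be the group of $l$.

**The tokens.** For $c\in[r]$, $i\in[b]$ and $\sigma\in\{0,1\}$, name vectors $u_{ci\sigma}$, $u'_{ci\sigma}$, $v_{i\sigma}$, $v'_{i\sigma}$ and $v''_{i\sigma}$. Name seven more: $\mathsf o$, $\mathsf{null}$, $\mathsf{sink}$, $\mathsf{chk}$, $\mathsf{out}$, $\mathsf{flag}$ and $\mathsf{ans}$. This uses at most $d/2$ names. The sequence consists of the following tokens, in this order.

| Token | Vector |
|---|---|
| null, repeated to make the length $N$ | $(\mathsf o+\mathsf{null})/\sqrt2$ |
| sink | $(\mathsf o+\mathsf{sink})/\sqrt2$ |
| dictionary entry $(c,i,\sigma)$ | $(\mathsf o+u'_{ci\sigma}+v_{i\sigma})/\sqrt3$ |
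| item $l\in[3s]$ | $(\mathsf o+b^{-1/2}\sum_iu_{c(l),i,f(l)_i})/\sqrt2$ |
| checker $y\in[2s]$ | $(\mathsf o+\mathsf{chk}+b^{-1/2}\sum_iv''_{i,y_i})/\sqrt3$ |
| output | $(\mathsf o+\mathsf{out})/\sqrt2$ |

**The layers.** In each of the first three layers, $B$ contains the term $\mathsf o\,\mathsf{null}^\top/(100b)$. A token with no other positive score therefore attends to the null tokens, whose values vanish. The remaining terms are as follows.

*Layer 1.* Add $\frac12\sum u_{ci\sigma}u'^{\top}_{ci\sigma}$ to $B$, and let $W_v=\sum v'_{i\sigma}v_{i\sigma}^\top$. The winners of item $l$ are its $b$ matching dictionary entries, which have equal scores. After LN, the item contains $\frac\lambda b\sum_iv'_{i,f(l)_i}$, where $\lambda=(3+1/b)^{-1/2}$.

*Layer 2.* Put $\Delta_0=\lambda/(2\sqrt3\,b^{3/2})$. Add
$$
\tfrac12\sum v''_{i\sigma}v'^{\top}_{i\sigma}+\sqrt6\,\Delta_0\big(b-\tfrac12\big)\,\mathsf{chk}\,\mathsf{sink}^\top
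$$
to $B$, and let $W_v=\mathsf{flag}\,\mathsf{sink}^\top$. Checker $y$ gives item $l$ a score of $\Delta_0$ times the number of bits on which $y$ and $f(l)$ agree. It gives the sink a score of $\Delta_0(b-\frac12)$. The winners are thus the preimages of $y$ if there are any, and the sink otherwise. In the latter case the checker acquires $\mathsf{flag}$ with coefficient $1/\sqrt3$.

*Layer 3.* Add $\frac12\mathsf{out}\,\mathsf{flag}^\top$ to $B$, and let $W_v=\mathsf{ans}\,\mathsf{flag}^\top$. The output token attends to the flagged checkers, if any exist. Its ideal overlap with $\mathsf{ans}$ is then $1/2$. If $f$ is surjective, the overlap is $0$.

Later layers have zero weights and act as the identity. The three layers form a hard-attention design with margin $\Omega(b^{-3/2})$. By Lemma 5, an algorithm for Problem 1 distinguishes surjective from non-surjective $f$ with constant advantage.

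**A block encoding that depends weakly on $f$.** Write $S=A_0+A_f$, where $A_f$ consists of the $u$-components of the items. The matrix $A_0$ is known, and
$$
\|A_0\|^2\le\|A_0\|_F^2=N-3s/2\le7N/8 .
$$
By (F1), it remains to encode $A_f$ with factor $\alpha_1=(1-\sqrt{7/8})\sqrt N$.

Write an item index $l$ as its group together with its position in the group. Attach a register in a state $|\bot\rangle$. Controlled on $l$, rotate this register through an angle $\theta$ toward the orthogonal state $b^{-1/2}\sum_i|i,f(l)_i\rangle$. Call this gate $O_f$. Then project the register away from $|\bot\rangle$, and project the position onto the uniform superposition over $q$ positions. Indices that are not items are rejected.

Up to a fixed change of basis, the resulting block is $\sqrt{2/q}\,\sin\theta\cdot A_f^\top$. We therefore choose
$$
\sin\theta=\sqrt{q/2}\,/\alpha_1=O(r^{-1/2}),
$$
which is possible when $C$ is large. We obtain an exact encoding of $S$ with factor $\sqrt N$. Its only dependence on $f$ is one controlled use of $O_f^{\pm1}$. This gate is block diagonal in $l$, and its $l$-th block depends only on $f(l)$ and is within $\theta$ of the identity.

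**The adversary argument.** We follow the lower bound for surjectivity of Beame and Machmouchi [14], which uses the method of Ambainis [19], and keep track of $\theta$.

Let $X$ contain the functions that take $s$ values once and $s$ values twice. Let $Y$ contain those that miss one value, take $s-2$ values once and take $s+1$ values twice. Let $\mathcal R\subseteq X\times Y$ contain the pairs that differ at exactly one position.

Each $f\in X$ has $s(s-1)$ partners, at most $s$ of which differ from it at any given position. Each $g\in Y$ has $2s+2$ partners, at most one per position. In particular,
$$
|\mathcal R|^2=|X||Y|\,s(s-1)(2s+2).
$$

Let $\psi_f$ be the purified state of the algorithm on input $f$, and let $\psi_{f,l}$ be its component in block $l$. The sum $\sum_{(f,g)\in\mathcal R}|\langle\psi_f|\psi_g\rangle|$ starts at $|\mathcal R|$ and must decrease by $\Omega(|\mathcal R|)$. If $f$ and $g$ differ only at $l$, one query changes their term by at most $2\theta\|\psi_{f,l}\|\|\psi_{g,l}\|$. By Cauchy–Schwarz, one query changes the sum by at most $2\theta\sqrt{s|X||Y|}$. The number of queries is therefore
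$$
\Omega(s/\theta)=\Omega(N\sqrt r)=\Omega\big(N\sqrt{d/\log N}\big).\qquad∎
$$

## S4. Technical tools

### A. Softmax sampling by maximization

**Lemma 4.** *Let $(s_l)$ be finitely many real numbers, at most $H$ of which have absolute value at least $1$. Let $E_l$ be independent rate-one exponential variables, and let $l^*$ maximize $\sigma_l=s_l-\ln E_l$. Then $l^*$ has distribution $\mathrm{softmax}(s)$. For $\eta\le1$, with probability at least $1-3\eta$, both of the following hold:*

1. *$\sigma_{l^*}>\sigma_l+\eta$ for all $l\ne l^*$;*
2. *either $|s_{l^*}|\ge1$, or $E_{l^*}$ is among the $H+\lceil e^2/\eta\rceil$ smallest of the $E_l$.*

*Proof.* The variables $E_le^{-s_l}$ are independent exponential clocks with rates $e^{s_l}$, and $l^*$ rings first. This gives its distribution. The first ring occurs at a time $\tau$ with mean $1/Z$, where $Z=\sum_le^{s_l}$. By memorylessness, another clock rings by time $e^\eta\tau$ with probability at most $\mathbb E[Z\tau(e^\eta-1)]\le2\eta$.

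Call $l$ *light* if $|s_l|<1$. Suppose there are $n\ge1$ light indices, and let $E$ be the smallest $E_l$ among them. Then $\mathbb E[E]=1/n$. If $l^*$ is light, then $E_{l^*}\le e^2E$. By memorylessness, the expected number of light indices with $E_l\le e^2E$ is at most $1+(n-1)(e^2-1)/n\le e^2$. By Markov's inequality, this number exceeds $e^2/\eta$ with probability at most $\eta$. At most $H$ other indices can precede $l^*$. ∎

### B. From hard attention to softmax

**Lemma 5.** *Consider a $k$-layer hard-attention design with margin $\Delta$, and let*
$$
\beta\ge(2/\Delta)\ln(2^{2k+5}N/\Delta).
$$
*Then every true token is within $\Delta/8$ of its ideal token. The conditions of Definition 1 on the weights and on LN hold with $w=\varsigma=1$.*

*Proof.* Each layer adds to a token a mean-zero vector orthogonal to it. So every input to LN has norm at least $1$ and is fixed by $\Pi$.

Let $\kappa_t$ be the largest error after layer $t$, and put $\zeta=Ne^{-\beta\Delta/2}$. If $\kappa_t\le\Delta/8$, each score changes by at most $\Delta/4$. The winners still lead by $\Delta/2$, so the non-winners have total weight at most $\zeta$. By the second condition in Definition 3 and $\kappa_0=0$, the attention output has error at most $\kappa_t+2\zeta$.

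Normalizing vectors of norm at least $1$ at most doubles their distance. Hence $\kappa_{t+1}\le4\kappa_t+4\zeta$. By induction, $\kappa_t\le4^{k+1}\zeta\le\Delta/8$ for all $t\le k$. ∎

### C. Estimating all coordinates of an encoded vector

The next lemma is the gradient method of tomography [12, 13]. We include its proof for completeness.

**Lemma 6.** *Suppose $v\in\mathbb R^n$ is encoded with factor $A\ge1$, and let $\eta\le1$. Then all coordinates of $v$ can be estimated within $\eta$, with failure probability $\delta$, using $O\big((A\sqrt n/\eta)\log(n/\delta)\big)$ queries.*

*Proof.* Consider a register holding a vector $\xi$ from a finite grid, with $\|\xi\|\le\rho$. Controlled on this register, we can encode $\xi^\top$ with factor $\rho$ without queries. By (F1), the diagonal operator $|\xi\rangle\mapsto\langle\xi,v\rangle|\xi\rangle$ is then encoded with factor $A\rho$. By (F3), the phase $e^{i\langle\xi,v\rangle}$ can be applied to small constant error with $O(A\rho)$ queries.

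This phase factorizes as $\prod_ie^{i\xi_iv_i}$, so one application runs phase estimation on all coordinates simultaneously. Grid spacing $1/A$ and range $|\xi_i|=O(1/\eta)$ estimate each $v_i$ within $\eta$ with probability at least $2/3$. Thus $\rho=O(\sqrt n/\eta)$ suffices. Take coordinate-wise medians of $O(\log(n/\delta))$ independent runs. ∎
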